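\documentclass{llncs}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\DeclareMathOperator*{\E}{\rm E}
\DeclareMathOperator{\tr}{tr}
\providecommand{\abs}[1]{\lvert#1\rvert}
\providecommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\D}{{\mathcal D}}
\newcommand{\W}{{\mathcal W}}
\newcommand{\K}{{\mathbf K}}
\newcommand{\e}{\epsilon}

\title{A Short Proof of the Sample Selection Bias Correction Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
  This paper gives a short proof of the main theorem of Cortes, Mohri,
  Riley, and Rostamizadeh on sample selection bias. That theorem
  bounds the change in the error of a kernel-based regularization
  algorithm when the true sampling probabilities are replaced by
  empirical frequencies. The proof has two steps: a strong convexity
  inequality, and one application of Markov's inequality. It uses no
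  Bregman divergence, no separate $l_1$ analysis, and no uniform
  convergence bound. Since no union bound is taken, the logarithm of
  the number of distinct training points disappears from both
  inequalities of the theorem, with no loss in the constants.
\end{abstract}

\section{Introduction}

When only some of the points drawn from a distribution reach the
learner, the training sample may misrepresent the test data. The usual
remedy is to divide the cost of each training point by its probability
of being selected. That probability must itself be estimated, and one
wants to know how much accuracy is lost as a result.

The study of selection bias goes back to Heckman \cite{heckman} in
econometrics, and reweighting was examined in machine learning by
Zadrozny \cite{zadrozny}, among others. Cortes, Mohri, Riley, and
Rostamizadeh \cite{cmrr} bounded the loss of accuracy for kernel-based
regularization algorithms. Their main theorem \cite[Theorem~2]{cmrr}
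concerns cluster-based estimation and consists of two inequalities. It
is derived from six preliminary statements. Four of them develop
distributional stability, which is proved with Bregman divergences,
once for the $l_1$ and once for the $l_2$ distance. The other two show
that the empirical frequencies converge uniformly and deduce bounds on
both distances. Later work gave related guarantees in terms of the
discrepancy \cite{mmr}, including for non-differentiable losses
\cite{cm}, and studied other weight estimators \cite{yu,vogel}. We
know of no other proof of the theorem itself.

We derive the theorem from two statements, both proved here in full.
Two observations make this possible. First, the $l_2$ inequality of
the theorem implies the $l_1$ inequality, because the largest
eigenvalue of a kernel matrix is at most its trace. Second, the $l_2$
distance involves only the \emph{average} squared error of the
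weights, so there is no need to control all the frequencies at once.
Markov's inequality applied to an average replaces uniform
convergence, and improves the term $\log(2m'/\delta)$ of \cite{cmrr},
where $m'$ is the number of distinct training points, to
$\log(2/\delta)$.

The tools are classical. The stability step is the strong convexity
argument for point-based stability \cite{bousquet,ssss}, applied to
weights. The Gaussian integral used in Section~\ref{sec:error} is a
standard device for sub-Gaussian variables
\cite[Chapter~2]{wainwright}. The idea of conditioning on the number
of occurrences of a point and then using the binomial generating
function is taken from \cite{cmrr}. What is new, as far as we know, is
the reduction to an average and the resulting bound.

Section~\ref{sec:setting} fixes the setting.
Section~\ref{sec:stability} contains the deterministic step, and
Section~\ref{sec:error} the probabilistic step and the theorem. The
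Appendix, which is not needed for that proof, recovers the companion
bound of \cite{cmrr} for kernel mean matching.

\section{Sample Selection Bias Correction}
\label{sec:setting}

\subsection{Problem}

Let $\D$ be a distribution over $X \times Y$. As in
\cite[Section~4.1]{cmrr}, the input space has already been
discretized: $X$ is finite or countable, and each $x \in X$ has mass
$\pi_x > 0$. A sample $U$ of $n$ points is drawn i.i.d.\ from $\D$.
Each point is then selected independently, with probability
$p_x = \Pr[s = 1 \mid x] > 0$ if its input is $x$. The selected points
$z_i = (x_i, y_i)$, $i = 1, \ldots, m$, form the training sample $S$.
When $S$ is empty, all bounds are understood to hold vacuously.

Let $n_x$ and $m_x$ count the occurrences of $x$ in $U$ and in $S$. We
write $x \in S$ when $m_x \geq 1$, so that sums over $x \in S$ run
over the $m'$ distinct inputs of $S$. The estimate of $p_x$ is
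$\hat p_x = m_x/n_x$, with $\hat p_x = 0$ if $n_x = 0$.

\subsection{Bias Correction}

The ideal and the estimated weights of $z_i$ are
\begin{equation}
\W_i = \frac{1}{m\, p_{x_i}} \quad \text{and} \quad
\widehat \W_i = \frac{1}{m\, \hat p_{x_i}}.
\end{equation}
The bounds involve the same two sample-dependent quantities as in
\cite{cmrr}:
\begin{equation}
B = \max_{x \in S}\, \max\Bigl(\frac{1}{p_x}, \frac{1}{\hat p_x}\Bigr)
\quad \text{and} \quad p_0 = \min_{x \in U} \pi_x.
\end{equation}

Let $K$ be a positive definite symmetric kernel with
$K(x, x) \leq r^2$ for all $x$. Let $\K = (K(x_i, x_j))_{i,j}$ be its
matrix on $S$ and $\lambda_{\max}(\K)$ the largest eigenvalue of $\K$.
The hypothesis set $H$ is the reproducing kernel Hilbert space of $K$,
or any convex subset of it. The cost $c(h, z)$ is convex in $h$, as is
also required by the Bregman divergence argument of \cite{cmrr}, and
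it is \emph{$\sigma$-admissible}:
\begin{equation}
\abs{c(h, z) - c(h', z)} \leq \sigma \abs{h(x) - h'(x)}
\quad \text{for all } h, h' \in H \text{ and } z = (x, y).
\end{equation}
Given $\lambda > 0$ and non-negative weights $w = (w_1, \ldots, w_m)$,
which need not sum to one, the algorithm returns a minimizer
$h_w \in H$ of
\begin{equation}
F_w(h) = \sum_{i = 1}^m w_i\, c(h, z_i) + \lambda \norm{h}_K^2.
\end{equation}
The generalization error of $h$ is $R(h) = \E_{z \sim \D}[c(h, z)]$.

\section{Distributional Stability}
\label{sec:stability}

We first bound the effect of an arbitrary change of weights.

\begin{lemma}
\label{lem:stability}
For any non-negative weights $w, w'$ and any $z \in X \times Y$,
\begin{equation}
\abs{c(h_w, z) - c(h_{w'}, z)} \leq
\frac{\sigma^2 r\, \lambda_{\max}^{1/2}(\K)}{2 \lambda}\,
\norm{w - w'}_2.
\end{equation}
\end{lemma}
\begin{proof}
Write $h = h_w$, $h' = h_{w'}$, $f = h' - h$, and
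$v = (f(x_1), \ldots, f(x_m))$. By the minimality of $h$ and the
convexity of $c$, for $0 < t < 1$,
\begin{equation*}
0 \leq \frac{F_w(h + t f) - F_w(h)}{t}
\leq F_w(h') - F_w(h) - \lambda (1 - t) \norm{f}_K^2.
\end{equation*}
Let $t \to 0$ and add the same inequality with $w$ and $w'$ exchanged:
\begin{equation}
\label{eq:basic}
2 \lambda \norm{f}_K^2
\leq \sum_{i = 1}^m (w_i - w'_i) \bigl(c(h', z_i) - c(h, z_i)\bigr)
\leq \sigma \norm{w - w'}_2 \norm{v}_2.
\end{equation}
By the reproducing property,
$\norm{v}_2^2 = \langle f, \sum_i v_i K(x_i, \cdot) \rangle
\leq \norm{f}_K (v^\top \K v)^{1/2}$, so
$\norm{v}_2 \leq \lambda_{\max}^{1/2}(\K) \norm{f}_K$. Hence
$\norm{f}_K \leq \sigma \lambda_{\max}^{1/2}(\K) \norm{w - w'}_2 /
(2 \lambda)$. Finally,
$\abs{c(h, z) - c(h', z)} \leq \sigma \abs{f(x)} \leq \sigma r
\norm{f}_K$.\qed
\end{proof}
The sum in (\ref{eq:basic}) is also at most
$\sigma r \norm{w - w'}_1 \norm{f}_K$. This gives the other stability
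coefficient of \cite[Theorem~1]{cmrr}, $\sigma^2 r^2/(2\lambda)$,
which we will not need.

\section{Effect of Estimation Error}
\label{sec:error}

It remains to bound $\norm{\W - \widehat \W}_2$. We use Hoeffding's
lemma \cite{hoeffding} in the following form: if $N$ is binomial with
parameters $k$ and $p$, then $\E[e^{t(N - kp)}] \leq e^{k t^2/8}$ for
every real $t$.

\begin{proposition}
\label{prop:weights}
For any $\delta \in (0, 1)$, with probability at least $1 - \delta$,
\begin{equation}
\label{eq:weights}
\norm{\W - \widehat \W}_2 \leq
B^2 \sqrt{\frac{\log (2/\delta)}{p_0 n m}}.
\end{equation}
\end{proposition}
\begin{proof}
Define
\begin{equation*}
\e = \sqrt{\frac{\log(2/\delta)}{p_0 n}}, \qquad
\e_x = \sqrt{\frac{\log(2/\delta)}{\pi_x n}}, \qquad
V_x = n_x \bigl[(\hat p_x - p_x)^2 - \e_x^2\bigr],
\end{equation*}
and $A = \{x \in X \colon \e_x < \min(p_x, 1/4)\}$. The set $A$ does
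not depend on the sample, and it is finite since $\pi_x$ is bounded
away from zero on it.

Suppose that (\ref{eq:weights}) fails, that is,
\begin{equation}
\label{eq:fail}
\sum_{x \in S} m_x \Bigl[\Bigl(\frac{1}{p_x} -
\frac{1}{\hat p_x}\Bigr)^2 - B^4 \e^2\Bigr] > 0.
\end{equation}
Both reciprocals lie in $[1, B]$, so
$\e < (B - 1)/B^2 \leq \min(1/B, 1/4)$. Every $x \in S$ has
$\e_x \leq \e$ and $p_x \geq 1/B$, and therefore belongs to $A$. Since
$m_x = n_x \hat p_x$, its term in (\ref{eq:fail}) equals
\begin{equation*}
n_x \Bigl[\frac{(\hat p_x - p_x)^2}{p_x^2\, \hat p_x}
- \hat p_x B^4 \e^2 \Bigr] \leq B^3 V_x.
\end{equation*}
The other points of $A$ have $\hat p_x = 0$, so
$V_x = n_x (p_x^2 - \e_x^2) \geq 0$. Thus, failure implies
$\sum_{x \in A} V_x > 0$. In particular, we may assume that $A$ is not
empty.

Now fix $x \in A$. Let $Z = \sqrt{n_x}\, (\hat p_x - p_x)$ and let $g$
be an independent standard Gaussian variable. Given $n_x$, the count
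$m_x$ is binomial with parameters $n_x$ and $p_x$. By the identity
$e^{a^2/2} = \E[e^{a g}]$ and Hoeffding's lemma,
\begin{equation*}
\E\bigl[e^{3 Z^2/2} \mid n_x\bigr]
= \E\bigl[e^{\sqrt{3}\, g Z} \mid n_x\bigr]
\leq \E\bigl[e^{3 g^2/8}\bigr] = (1 - 3/4)^{-1/2} = 2.
\end{equation*}
Also, $e^{-3u/2} \leq (1 + 3u/2)^{-1} \leq 1 - u$ for
$0 \leq u \leq 1/3$, in particular for $u = \e_x^2$. Since
$V_x = Z^2 - n_x \e_x^2$ and $n_x$ is binomial with parameters $n$ and
$\pi_x$,
\begin{equation*}
\E\bigl[e^{3 V_x/2}\bigr] \leq 2 \E\bigl[(1 - \e_x^2)^{n_x}\bigr]
= 2 (1 - \pi_x \e_x^2)^n \leq 2 e^{-n \pi_x \e_x^2} = \delta.
\end{equation*}
By $e^a \geq 1 + a$ and Markov's inequality,
\begin{equation*}
\Pr\Bigl[\sum_{x \in A} V_x > 0\Bigr] \leq
\Pr\Bigl[\frac{1}{\abs{A}} \sum_{x \in A} e^{3 V_x/2} > 1\Bigr]
\leq \delta,
\end{equation*}
as required.\qed
\end{proof}
The main theorem follows at once.

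\begin{theorem}
\label{th:main}
Assume that $K(x, x) \leq r^2$ for all $x \in X$. Then, for any
$\delta \in (0, 1)$, with probability at least $1 - \delta$,
\begin{equation*}
\abs{R(h_\W) - R(h_{\widehat \W})}
\leq \frac{\sigma^2 r\, \lambda_{\max}^{1/2}(\K) B^2}{2 \lambda}
\sqrt{\frac{\log (2/\delta)}{p_0 n m}}
\leq \frac{\sigma^2 r^2 B^2}{2 \lambda}
\sqrt{\frac{\log (2/\delta)}{p_0 n}}.
\end{equation*}
\end{theorem}
\begin{proof}
For the first inequality, insert Proposition~\ref{prop:weights} in
Lemma~\ref{lem:stability} and take the expectation over $z \sim \D$.
The second holds because $\lambda_{\max}(\K) \leq \tr \K \leq m
r^2$.\qed
\end{proof}
The two inequalities of \cite[Theorem~2]{cmrr} are obtained by writing
$\kappa$ for $r$ and increasing $\log(2/\delta)$ to
$\log 2m' + \log(1/\delta)$. Two details of that comparison deserve a
comment.

First, the hypothesis printed in \cite{cmrr} is $K(x, x) \leq \kappa$,
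while the proof there uses $K(x, x) \leq \kappa^2$, which is also the
convention of \cite{mmr}. Theorem~\ref{th:main} covers the latter for
every $\kappa$, and thus the former for $\kappa \geq 1$. For small
$\kappa$, the printed version is false. Take a single input with
$p_x = 1/2$, $n = 1$, $c(h, z) = \abs{h(x) - 1}$, and
$K(x, x) = \lambda = \kappa$. With probability $1/2$ the point is
selected, and then $h_\W = 1$ and $h_{\widehat \W} = 1/2$. The errors
differ by $1/2$, whereas both printed bounds tend to zero with
$\kappa$.

Second, $m'$ and $p_0$ are functions of the sample, although the union
bound in \cite[Lemma~3]{cmrr} treats them as constants. The proof
above allows for this dependence, since its probability estimates
involve only the fixed set $A$ and the fixed numbers $\e_x$.

\section{Conclusion}

The cluster-based bias correction bound follows from strong convexity
and one exponential moment. The algorithm responds only to the average
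squared error of the weights. Bounding that average directly shortens
the proof and removes the explicit dependence on the number of
distinct training points.

\begin{thebibliography}{99}

\bibitem{bousquet}
O.~Bousquet and A.~Elisseeff.
Stability and generalization.
\emph{Journal of Machine Learning Research}, 2:499--526, 2002.

\bibitem{cm}
C.~Cortes and M.~Mohri.
Domain adaptation in regression.
In \emph{Algorithmic Learning Theory}, 2011.

\bibitem{cmrr}
C.~Cortes, M.~Mohri, M.~Riley, and A.~Rostamizadeh.
Sample selection bias correction theory.
In \emph{Algorithmic Learning Theory}, 2008.
Statement numbers refer to arXiv:0805.2775.

\bibitem{heckman}
J.~J. Heckman.
Sample selection bias as a specification error.
\emph{Econometrica}, 47:153--161, 1979.

\bibitem{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

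\bibitem{huang}
J.~Huang, A.~J. Smola, A.~Gretton, K.~M. Borgwardt, and B.~Sch\"olkopf.
Correcting sample selection bias by unlabeled data.
In \emph{Neural Information Processing Systems}, 2006.

\bibitem{mmr}
Y.~Mansour, M.~Mohri, and A.~Rostamizadeh.
Domain adaptation: Learning bounds and algorithms.
In \emph{Conference on Learning Theory}, 2009. arXiv:0902.3430.

\bibitem{mcdiarmid}
C.~McDiarmid.
On the method of bounded differences.
In \emph{Surveys in Combinatorics}, pages 148--188, 1989.

\bibitem{ssss}
S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan.
Learnability, stability and uniform convergence.
\emph{Journal of Machine Learning Research}, 11:2635--2670, 2010.

\bibitem{vogel}
R.~Vogel, M.~Achab, S.~Cl\'emen\c{c}on, and C.~Tillier.
Weighted empirical risk minimization: Sample selection bias correction
based on importance sampling.
arXiv:2002.05145, 2020.

\bibitem{wainwright}
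M.~J. Wainwright.
\emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}.
Cambridge University Press, 2019.

\bibitem{yu}
Y.~Yu and C.~Szepesv\'ari.
Analysis of kernel mean matching under covariate shift.
In \emph{International Conference on Machine Learning}, 2012.
arXiv:1206.4650.

\bibitem{zadrozny}
B.~Zadrozny.
Learning and evaluating classifiers under sample selection bias.
In \emph{International Conference on Machine Learning}, 2004.

\end{thebibliography}

\appendix

\section{Kernel Mean Matching}

For completeness, we show that Lemma~\ref{lem:stability}, which does
not use the discreteness of $X$, also yields \cite[Theorem~4]{cmrr}.
The argument follows \cite{cmrr,huang} and is not claimed to be
simpler. Its one change is a projection step, thanks to which the
ideal weights need not satisfy the constraints and $S$ need not be
independent of $U$.

Let $X$ now be a compact metric space, let $K$ be continuous, and let
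$\Phi(x) = K(x, \cdot)$. Assume that
$\gamma(x) = \Pr[s = 1]/\Pr[s = 1 \mid x]$ is at most $B'$, and put
$\gamma_i = \gamma(x_i)$. For $v \in \mathbb{R}^m$, write
$\bar v = \frac{1}{m} \sum_i v_i$ and
$Mv = \frac{1}{m} \sum_i v_i \Phi(x_i)$. Let $u$ be the average of
$\Phi$ over $U$. Given $\eta \in [0, 1/2]$, kernel mean matching
\cite{huang} finds a minimizer $\widehat \gamma$ of $\norm{Mv - u}_K$
over $C = \{v \in [0, B']^m \colon \abs{\bar v - 1} \leq \eta\}$. Let
$\widehat \gamma'$ be $\widehat \gamma$ rescaled to have average one.

\begin{theorem}
For any $\delta \in (0, 1)$, with probability at least $1 - \delta$,
\begin{equation*}
\abs{R(h_{\gamma/m}) - R(h_{\widehat \gamma'/m})} \leq
\frac{\sigma^2 r\, \lambda_{\max}^{1/2}(\K)}{\lambda}
\biggl(\frac{\eta B'}{\sqrt{m}} +
\frac{r \tau}{\lambda_{\min}^{1/2}(\K)}
\sqrt{\frac{B'^2}{m} + \frac{1}{n}}\biggr),
\end{equation*}
where $\tau = 1 + \sqrt{2 \log(2/\delta)}$ and the bound is infinite
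if the smallest eigenvalue $\lambda_{\min}(\K)$ is zero.
\end{theorem}
\begin{proof}
Given $m$, the $x_i$ are i.i.d.\ with $\E[\gamma_i] = 1$ and
$\E[\gamma_i \Phi(x_i)] = \mu$, where $\mu = \E_{\D}[\Phi(x)]$. In
particular, $B' \geq 1$. Moving all the $\gamma_i$ towards $0$, or all
towards $B'$, until their average is one gives $v \in C$ with
$\norm{Mv - M\gamma}_K \leq r \abs{\bar \gamma - 1}$. The point
$M \widehat \gamma$ is the projection of $u$ on the compact convex set
$M(C)$, and this projection is $1$-Lipschitz. Comparing it with the
projection of $M\gamma$ gives
\begin{equation}
\label{eq:kmm}
\norm{M \widehat \gamma - M \gamma}_K \leq \norm{u - \mu}_K +
\bigl(\norm{M \gamma - \mu}_K + r \abs{\bar \gamma - 1}\bigr).
\end{equation}
McDiarmid's inequality \cite{mcdiarmid} states that a function of $k$
independent variables, each of which can change it by at most $b$,
exceeds its mean by more than $b \sqrt{(k/2) \log(2/\delta)}$ with
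probability at most $\delta/2$. The first term on the right of
(\ref{eq:kmm}) has $b = 2r/n$ and, by its second moment, mean at most
$r/\sqrt{n}$. Given $m$, the term in parentheses has $b = 3 r B'/m$
and mean at most $3 r B'/(2\sqrt{m})$, since the variance of
$\gamma_i$ is at most $B'^2/4$. Thus, with probability at least
$1 - \delta$,
\begin{equation*}
\frac{\lambda_{\min}^{1/2}(\K)}{m} \norm{\widehat \gamma - \gamma}_2
\leq \norm{M \widehat \gamma - M \gamma}_K
\leq r \tau \Bigl(\frac{1}{\sqrt{n}} + \frac{3 B'}{2 \sqrt{m}}\Bigr)
\leq 2 r \tau \sqrt{\frac{B'^2}{m} + \frac{1}{n}}.
\end{equation*}
Rescaling changes each $\widehat \gamma_i$ by at most
$\eta B'/(1 - \eta) \leq 2 \eta B'$, so
$\frac{1}{m} \norm{\widehat \gamma' - \widehat \gamma}_2 \leq
2 \eta B'/\sqrt{m}$. The triangle inequality and
Lemma~\ref{lem:stability} complete the proof.\qed
\end{proof}

\end{document}
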